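# Sharp Limits to Covariance Estimation from High Frequency Data with Gaussian Spike and Slab Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho and Xin model high frequency prices as a correlated random walk with independent spike and slab jumps, observed asynchronously and with microstructure noise. Each jump is normal and has its own variance. We ask how accurately the covariance $\Gamma$ of the random walk can be estimated when the distribution of these variances is unknown.

We answer this question including the constant. With $T$ time samples and jump probability at most $\varepsilon$, the off-diagonal entries can be estimated at rate $T^{-1/2}$, while the minimax error for $\Gamma_{ii}$ is asymptotic to
$$\pi^2\, b_i^2\,\frac{\operatorname{artanh}^2\sqrt\varepsilon}{\log^2T}.$$
Here $b_i^2$ is the variance of one jump-free noisy return given all other such returns. The rate is faster by a factor $\log T$ than the optimal rate for arbitrary jumps. We also find the constant for $\varepsilon=T^{-\alpha}$ with $0<\alpha<1/2$, the minimax excess variance of the minimum variance portfolio, and an improvement of the Jacod–Reiss rate for subordinated Brownian jumps.

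## 1 Introduction

A minimum variance investor holds the portfolio
$$w=\frac{\Gamma^{-1}\mathbf 1}{\mathbf 1^{\top}\Gamma^{-1}\mathbf 1},$$
where $\Gamma$ is the covariance of the asset returns. In practice $\Gamma$ must be estimated, and the estimation error appears as excess portfolio variance. Intraday prices supply many samples in a short window. However, they are observed asynchronously, carry microstructure noise and contain jumps.

Corsi, Peluso and Audrino [1] treat the first two difficulties with a Kalman-EM algorithm. Ho and Xin [2] extend it to jumps. In their model the jumps are independent across assets although the diffusion is correlated. A nonzero jump is normal, with a separate variance for every asset and time. They estimate these variances under a known prior and assess accuracy by simulation. A jump of small variance looks much like extra diffusion, so it is natural to ask how well any method can do when this prior is not known.

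The known limits concern jumps of arbitrary shape. For one asset without noise, the optimal rate for the variance is $T^{-1/2}+\varepsilon/\log(2+\varepsilon^2T)$. This is due to Comminges, Collier, Ndaoud and Tsybakov [3] and Kotekal and Gao [4], who build on Fourier methods such as [5]. For Lévy processes with jump activity $q\in(1,2)$, Jacod and Reiss [6] obtain the rate $(T\log T)^{-(2-q)/2}$. Covariation is known to be easier to estimate when jumps do not occur together [7]. Belomestny and Schoenmakers [8] estimate the mixing density of a normal variance mixture, whereas our problem concerns an atom at the endpoint of the mixing law.

The closest method is that of Carpentier, Delattre, Roquain and Verzelen [9]. They estimate the smallest *mean* in a normal location mixture, and obtain the order $\varepsilon/\log^{3/2}T$ up to constants. We borrow their idea of locating the first point at which a Chebyshev-type statistic exceeds one.

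In this paper we determine the exact asymptotic minimax error in the full model of [2]. To our knowledge the rate is new even for one asset without noise. The constant requires three further ingredients. A telescoping product over portfolios isolates the jumps of one asset while hedging its diffusion with all other returns. An explicit extremal problem for subharmonic functions gives the best test function. A residue formula then gives least favorable jump distributions.

Section 2 describes the model. Sections 3 and 4 give estimators for frequent and for rare jumps. Section 5 states the performance results and Section 6 concludes. The proofs are in the appendices.

## 2 High Frequency Return Model

### 2.1 Prices and Observations

There are $N$ assets, with efficient and observed log prices
$$X(t)=X(t-1)+V(t)+J(t)+D,\qquad Y(t)=X(t)+W(t).$$
Time runs from $1$ to $T$, and $Y_i(t)$ is recorded only if asset $i$ trades at time $t$. We assume the following.

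- $V(t)\sim\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite.
- $W(t)\sim \mathcal N(0,\Sigma_o)$ with $\Sigma_o=\operatorname{diag}(\sigma_{o,i}^2)\succeq0$.
- $J_i(t)=\sqrt{S_i(t)}\,\xi_i(t)$, where $\xi_i(t)$ is standard normal and $S_i(t)\ge0$ has law $\mu_i$. We call $\mu_i$ *admissible* if $\mu_i(\{0\})\ge1-\varepsilon$.
- The set of assets trading at time $t$ has a fixed distribution, which gives positive probability to the full set.
- All of these variables are independent of each other and over time.

In the notation of [2], $S_i(t)=Z_i(t)\sigma_{j,i}^2(t)$ and $\varepsilon=1-\zeta$. The quantities $\Gamma,\Sigma_o,D,X(1)$ and $\mu_i$ are unknown. We fix $N$ and let $T\to\infty$. The known bound $\varepsilon$ may depend on $T$, subject to
$$\varepsilon\le\varepsilon_0<1,\qquad \varepsilon=T^{-\alpha+o(1)},\qquad 0\le\alpha<1/2 .$$
A fixed jump probability corresponds to $\alpha=0$.

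We write $\mathcal N_v$ for the centered normal density with variance $v$, and $\mathcal N_\nu=\int\mathcal N_v\,\nu(dv)$. Positive constants $c,C$ do not depend on $T$. All $O_P$ and $o_P$ statements are uniform over $D$, $X(1)$, admissible $\mu_i$, and $(\Gamma,\Sigma_o)$ in a given compact set $\Xi$.

### 2.2 The Interpolation Variance

The Gaussian part of the observed returns is $U(t)=V(t)+W(t)-W(t-1)$, which we extend to all integer times. Define
$$b_i^{-2}=\frac1{2\pi}\int_{-\pi}^{\pi}\big[(\Gamma+2(1-\cos\omega)\Sigma_o)^{-1}\big]_{ii}\,d\omega=\Big[\Gamma^{-1/2}\big(I+4\Gamma^{-1/2}\Sigma_o\Gamma^{-1/2}\big)^{-1/2}\Gamma^{-1/2}\Big]_{ii}.$$
By Kolmogorov's interpolation formula, $b_i^2$ is the variance of $U_i(t)$ given all other coordinates of $U$ at all times. When $\Sigma_o=0$ it equals $\Gamma_{ii}-\Gamma_{i,-i}\Gamma_{-i,-i}^{-1}\Gamma_{-i,i}$. This is the quantity $b^2(i)$ in the shrinkage rule of [2].

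### 2.3 The Error Radius

Let $\chi\in[0,\pi/2)$ be the solution of
$$(1-\alpha)\sin^2\chi=\alpha\big(\sin\chi+(\pi-\chi)\cos\chi\big).\tag{1}$$
It is unique because the left side increases and the right side does not. Put
$$\kappa=\frac{\pi(\pi-\chi+\tan\chi)^2}{(1-\alpha)^2(\pi-\chi+\sin\chi\cos\chi)},\qquad\quad r_i=\kappa\, b_i^2\,\frac{\operatorname{artanh}^2\sqrt\varepsilon}{\log^2T}.\tag{2}$$
Thus $\kappa=\pi^2$ at $\alpha=0$, and $\kappa\sim\pi^2/(2(1-2\alpha)^2)$ as $\alpha\to1/2$.

## 3 Approach to Estimation of $\Gamma$ for Frequent Jumps

Fix an asset $i$, a small $\eta>0$, and large integers $m$ and $K$. Cut time into disjoint stretches of $2m+2$ samples, and keep those in which every price is recorded. Each one gives a vector $R$ of $N(2m+1)$ returns. These vectors are i.i.d. Let $\Sigma$ be the covariance of their Gaussian part, and let $k$ index the central return of asset $i$.

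The characteristic function $\varphi$ of $R$ satisfies
$$|\varphi(\sqrt{2\lambda}\,u)|=e^{-\lambda u^{\top}\Sigma u}\prod_l \mathbb E\, e^{-\lambda u_l^2S_{(l)}},\tag{3}$$
where $S_{(l)}$ is the jump variance in coordinate $l$. Each factor in the product lies in $[1-\varepsilon,1]$ and is even in $u_l$.

### 3.1 Pilot Estimates

Let $\tilde\varphi$ and $\hat\varphi$ be the empirical characteristic functions from the first and second halves of the stretches. With $\omega^2=\log\log T$, put
$$\tilde\Sigma_{ll'}=\frac12\log\frac{|\tilde\varphi(e_l-e_{l'})|}{|\tilde\varphi(e_l+e_{l'})|}\quad(l\ne l'),\qquad \tilde\Sigma_{ll}=-\frac{2}{\omega^2}\log|\tilde\varphi(\omega e_l)|.$$
Both $\Gamma_{ij}$ for $j\neq i$ and $-\sigma_{o,i}^2$ are off-diagonal entries of $\Sigma$. This gives our final estimates $\hat\Gamma_{ij}$, as well as $\tilde\sigma_{o,i}^2$ and $\tilde\Gamma_{ii}=\tilde\Sigma_{kk}-2\tilde\sigma^2_{o,i}$. Let $\tilde D$ be the coordinatewise median of the vectors $R$ in the first half.

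### 3.2 Isolating the Jumps of One Asset

Define
$$a=\frac{\tilde\Sigma^{-1}e_k}{(\tilde\Sigma^{-1})_{kk}},\qquad \beta=(1+\eta)\,a^{\top}\tilde\Sigma a .$$
The portfolio $a$ hedges return $k$, but it also picks up the jumps in the other returns. To remove them we use the $2K$ portfolios
$$u_j^-=\frac jK a,\qquad u_j^+=u_j^-+\frac1Ke_k,\qquad 0\le j<K.$$
Since $a_k=1$, every symmetric matrix $A$ satisfies
$$\sum_j\big(u_j^{+\top}Au_j^+-u_j^{-\top}Au_j^-\big)=A_{kk}+\Big(1-\frac1K\Big)\sum_{l\ne k}A_{kl}a_l.\tag{4}$$
In the product below, the jump factors of (3) cancel for $l\ne k$ and telescope for $l=k$. Hence
$$F(\lambda):=\mathbb E\,e^{-\lambda(\Gamma_{ii}+S_i)}=e^{\lambda c_*}\prod_j\frac{|\varphi(\sqrt{2\lambda}\,u_j^+)|}{|\varphi(\sqrt{2\lambda}\,u_j^-)|},\tag{5}$$
where $c_*=2\sigma_{o,i}^2+(1-1/K)\sum_{l\ne k}\Sigma_{kl}a_l$ involves only off-diagonal entries. Let $\hat F$ be (5) with $\hat\varphi$ and the pilot estimate $\tilde c_*$ substituted.

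### 3.3 The Test Function

We use a damped Chebyshev function of imaginary degree,
$$f_B(v)=\frac{4\cosh(B\arccos v)}{(1+v)^2},\qquad h_B(x)=\frac1{2\pi}\int_{-\infty}^\infty f_B(iy)e^{ixy}\,dy .$$
For $v\geq 1$ the hyperbolic cosine equals $\cos(B\operatorname{arcosh}v)$. Also $\arccos(1-x)\ge\sqrt{2x}$. Therefore
$$|f_B|\le1\ \text{ on }[1,\infty),\qquad f_B(1-x)\ge\cosh(B\sqrt{2x})\quad(0\le x<1).\tag{6}$$
On $\operatorname{Re}v\ge0$ the function $f_B$ is analytic and $|\operatorname{Re}\arccos v|\le\pi/2$. Cauchy's formula thus gives
$$f_B(v)=\int_0^\infty h_B(x)e^{-xv}dx\quad(v>0),\qquad |h_B|\le2e^{\pi B/2}.\tag{7}$$

**Algorithm 1** (for $\alpha=0$).

1. Set $B=(1-\eta)\pi^{-1}\log T$ and $\Delta=2(1+\eta)\beta B^{-2}\operatorname{artanh}^2\sqrt\varepsilon$.
2. Compute $\hat H(\gamma)=\int_0^{\log T}h_B(x)e^{-x}\min\{2,\,e^{\gamma x/\beta}\hat F(x/\beta)\}\,dx$.
3. Let $\Gamma^+=\inf\{\gamma\ge0:\hat H(\gamma)>1+T^{-\eta/4}\}$.
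4. Return $\hat\Gamma_{ii}=\Gamma^+-\Delta/2$.

Quantities that are undefined, such as ratios with zero denominator, may be set arbitrarily.

## 4 Approach to Estimation of $\Gamma$ for Rare Jumps

When $\alpha>0$ the returns are nearly normal and large values are seldom seen. A statistic may then grow like $e^{x^2/4}$ at little cost in variance, and this permits a steeper test function. Appendix B constructs it.

**Lemma 1.** *Let $0<\alpha<1/2$ and $\eta>0$. There is $c>0$ such that for large $T$ there is an even function $g$ with the following properties, where $f(v)=\int g\,\mathcal N_v$.*

1. *$f(1)=1+o(1)$, and $|f|\le1+o(1)$ on $[1,\infty)$.*
2. *$f'(1)=-B^2$ with $B\ge(1-\eta)\kappa^{-1/2}\log T$.*
3. *$|f|+|f'|+|f''|\le C\log^4T$ on $[1-c/\log^2T,\infty)$.*
4. *$|g(x)|\le CT^{-c}\min\{T^{(1-\alpha)/2},\ T^{1/2-\alpha}|x|e^{x^2/4}\}$.*

Products of two jump probabilities are now negligible, so the product (5) can be replaced by a sum.

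**Algorithm 2** (for $\alpha>0$).

1. For each portfolio $u=u_j^\pm$ and each $R$ in the second half, form
$$\beta^{-1/2}\big(u^{\top}(R-\tilde D)+(\beta-u^{\top}\tilde\Sigma u)^{1/2}\xi\big)$$
with a fresh standard normal $\xi$. Let $\bar g(u)$ be the average of $g$ over these values.
2. Compute $\hat H=\sum_j\big(\bar g(u_j^+)-\bar g(u_j^-)\big)$.
3. Return $\hat\Gamma_{ii}=\tilde\Gamma_{ii}-\beta(\hat H+\varepsilon)/B^2$.

## 5 Performance Results

### 5.1 Upper and Lower Bounds

**Theorem 2.** *For every compact $\Xi$ and every $\eta>0$, the tuning parameters above can be chosen so that, uniformly over the model,*
$$\Pr\big(|\hat\Gamma_{ii}-\Gamma_{ii}|\le(1+\eta)r_i\text{ for all }i\big)\to1,\qquad \hat\Gamma_{ij}-\Gamma_{ij}=O_P(T^{-1/2})\quad(i\ne j).$$

**Theorem 3.** *Fix $(\Gamma,\Sigma_o)$ and $\eta\in(0,1)$. Let $D=0$ and draw $X(1)$ from $\mathcal N(0,\Gamma+\Sigma_o)$. For large $T$ there are admissible laws $\mu_i^0,\mu_i^1$ with the following property. For $s\in\{0,1\}^N$, consider the model with jump laws $\mu_i^{s_i}$ and covariance*
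$$\Gamma+2(1-\eta)\operatorname{diag}(s_1r_1,\dots,s_Nr_N).$$
*The total variation distance between the laws of the data in any two of these models tends to zero, even if all prices are recorded.*

Thus the data locate the diagonal of $\Gamma$ within a box of half-widths $r_i$, and in the worst case cannot distinguish the corners of any smaller concentric box of the same shape.

### 5.2 Frobenius Error and Portfolio Variance

We say that a loss has *minimax level* $\ell_T(\Gamma,\Sigma_o)$ if two conditions hold for every $\eta>0$.

- Some estimator has loss at most $(1+\eta)\ell_T$ with probability tending to one, uniformly as in Theorem 2.
- For every estimator, every neighborhood of every $(\Gamma,\Sigma_o)$ contains a model in which the loss is at least $(1-\eta)\ell_T$ with probability at least $1/2-o(1)$.

The next result covers both performance measures used in [2].

**Corollary 4.** *The minimax level is $r_i$ for $|\hat\Gamma_{ii}-\Gamma_{ii}|$, and $(\sum_ir_i^2)^{1/2}/\|\Gamma\|_F$ for the relative Frobenius error. For $N\ge2$ and portfolios with $\mathbf 1^\top\hat w=1$, the excess variance $\hat w^{\top}\Gamma\hat w-w^{\top}\Gamma w$ has minimax level*
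$$\max_{s\in\{-1,1\}^N}\sum_{i,j}s_is_j\,r_ir_j\,w_iw_j\,M_{ij},\qquad M=\Gamma^{-1}-\frac{\Gamma^{-1}\mathbf 1\mathbf 1^{\top}\Gamma^{-1}}{\mathbf 1^{\top}\Gamma^{-1}\mathbf 1}.$$

*Proof.* The first two upper bounds follow from Theorem 2. For the lower bounds, use opposite corners in Theorem 3 and the triangle inequality.

The excess variance equals $(\hat w-w)^{\top}\Gamma(\hat w-w)$. Perturbing $\Gamma$ by $E$ changes $w$ by $-MEw+O(\|E\|^2)$, and $M\Gamma M=M$. The plug-in portfolio therefore has excess variance $(Ew)^{\top}M(Ew)+O(\|E\|^3)$. This convex form is largest at a corner of the box.

The maximum is at least the average over corners, $\sum_i r_i^2w_i^2M_{ii}$. Since $M_{ii}>0$, it dominates the remainder and the off-diagonal errors. Finally, take the maximizing corner and its opposite in Theorem 3. Their optimal portfolios are $(2-2\eta+o(1))\sqrt{\ell_T}$ apart in the $\Gamma$-norm, and any portfolio is at least half this far from one of them. ∎

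**Example.** Let $\Gamma=\gamma_f\mathbf 1\mathbf 1^{\top}+\gamma_eI$ and $\Sigma_o=\sigma^2I$, with $N\geq2$. Then
$$b_i^2\le\frac N{N-1}\sqrt{\gamma_e(\gamma_e+4\sigma^2)},$$
however large the factor variance $\gamma_f$ is. For a method that estimates $\Gamma_{ii}$ from asset $i$ alone, Theorem 3 applies with $N=1$, where $b_i^2$ becomes $\sqrt{\Gamma_{ii}(\Gamma_{ii}+4\sigma^2)}$. Joint estimation can therefore gain an arbitrarily large factor, even on the diagonal.

### 5.3 Jumps of Infinite Activity

In continuous time the analog of a normal slab is a subordinated Brownian motion. Let $X$ be the sum of a drift, a Brownian motion of variance $\gamma$, and an independent Brownian motion time-changed by an independent driftless subordinator with Lévy measure $\Lambda$. We observe $X$ at the times $0,1/T,\dots,1$.

**Theorem 5.** *Let $1<q<2$. Over the class $\gamma+\int(s^{q/2}\wedge1)\Lambda(ds)\le2$, the minimax rate for estimating $\gamma$ in probability is $(T\log^2T)^{-(2-q)/2}$.*

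The bound $2$ is only a normalization. These classes include symmetric stable jumps of index below $q$, and symmetric variance gamma and normal inverse Gaussian jumps. They lie inside the classes of [6], where the rate has $\log T$ in place of $\log^2T$.

## 6 Conclusion

We have found the exact asymptotic cost of not knowing the distribution of the jump variances. Normality of the jumps gains one logarithm. Correlation and microstructure noise enter only through $b_i^2$, and asynchronous trading does not affect the leading term.

The estimators serve to show that the bound is attained. They use only fully recorded stretches, which may be very rare, so we do not propose them as practical replacements for the algorithms of [2]. The least favorable jumps are mostly smaller than a diffusion increment, unlike those simulated there. Future work could address growing $N$, trading times that depend on prices, the boundary case $\alpha=1/2$, and the constant in Theorem 5.

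# APPENDIX

## A The Gaussian Part and the Pilot

Let $\mathbf C$ be the covariance operator of $U$. For a set $\mathcal A$ of coordinates, let $I_{\mathcal A}$ be the projection onto them.

**Lemma 6.** *(a) As $m\to\infty$, $1/(\Sigma^{-1})_{kk}$ decreases to $b_i^2$, uniformly on $\Xi$.*

*(b) If $0<\beta_i<b_i^2$ and $m$ is large, then $\mathbf C\succeq\beta_i I_{\mathcal A}$ whenever $\mathcal A\subset\{i\}\times(t_0+m\mathbb Z)$.*

*Proof.* The spectral matrix $\Gamma+2(1-\cos\omega)\Sigma_o$ is smooth and positive definite. Hence $\mathbf C^{-1}$ is bounded, has summable rows, and has diagonal entries $b_i^{-2}$.

The minimum of $x^{\top}\Sigma x$ subject to $x_k=1$ is $1/(\Sigma^{-1})_{kk}$. The corresponding minimum for $\mathbf C$ is $b_i^2$. Density of finitely supported vectors and Dini's theorem give (a).

For (b), bounding row sums gives $\|I_{\mathcal A}\mathbf C^{-1}I_{\mathcal A}\|\le1/\beta_i$ for large $m$. If $y=I_{\mathcal A}x$, then
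$$\|y\|^4=\langle x,y\rangle^2\le\langle x,\mathbf Cx\rangle\langle y,\mathbf C^{-1}y\rangle\le\langle x,\mathbf Cx\rangle\|y\|^2/\beta_i.\qquad∎$$

**Lemma 7.** *The off-diagonal entries of $\tilde\Sigma-\Sigma$ and the entries of $\tilde D-D$ are $O_P(T^{-1/2})$. The diagonal entries of $\tilde\Sigma-\Sigma$ are $o_P(\varepsilon)$. For suitable $m$ and $K$, with probability tending to one, all $u=u_j^\pm$ satisfy*
$$\max(u^{\top}\Sigma u,\ u^{\top}\tilde\Sigma u)\le\beta\le(1+\eta)^3b_i^2.$$

*Proof.* With probability tending to one each half contains at least $cT$ stretches. Given this, $\mathbb E|\tilde\varphi-\varphi|\le CT^{-1/2}$ at every frequency, and likewise for $\hat\varphi$.

By (3) the off-diagonal formula is exact for $\varphi$, and the values of $|\varphi|$ in it are bounded below. The diagonal formula has bias $O(\varepsilon/\omega^2)$ and random error $O_P(T^{-1/2}\log^CT)$. Each return is symmetric about its drift and has a density bounded below near it, which gives the claim for the median.

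Finally $a^{\top}\tilde\Sigma a=1/(\Sigma^{-1})_{kk}+o_P(1)$, and $\|u\|_\Sigma\le\|a\|_\Sigma+\|e_k\|_\Sigma/K$. Choose $m$ by Lemma 6(a), and then choose $K$ large. ∎

## B The Extremal Problem

We treat the variance $v$ as a complex variable and write $p=1/v$ and $v=\cos\theta$. Let $\mathbb H=\{\operatorname{Re}p>0\}$. In the coordinate $\theta$, the domain $\mathbb H\setminus(0,1]$ is the strip $0<\operatorname{Re}\theta<\pi/2$. Put
$$\psi^*(p)=\frac{1-\alpha}2-\alpha\min(\operatorname{Re}p,\tfrac12).$$
Informally, $T^{\psi^*}$ is the largest size that a test function can have at $p$ if its mean is to be estimated with error below $\varepsilon$.

**Lemma 8.** *There are a set $\mathcal R=\{\frac12+iy:|y|\ge y_0\}$, empty if $\alpha=0$, and an analytic function $\Psi$ on $\mathbb H\setminus(\mathcal R\cup(0,1])$, real on $(1,\infty)$, such that $\psi=\operatorname{Re}\Psi$ has the following properties.*

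*(a) $\psi$ extends to a bounded continuous subharmonic function on $\mathbb H$. It vanishes on $(0,1]$, is positive elsewhere, and is at most $\frac12-\alpha$ on $\operatorname{Re}p=\frac12$.*

*(b) $\psi-\psi^*\to0$ at $\mathcal R$, at infinity, and on the imaginary axis away from $0$. Near $0$, $\psi=(1-\alpha)|\arg p|/\pi+o(1)$.*

*(c) As a function of $\theta$, $\Psi$ extends to an odd analytic function across $\operatorname{Re}\theta=0$. On this line $\Psi'$ lies between two positive constants. Moreover $\Psi'(0)=\kappa^{-1/2}$, and $\Psi'(\theta)\to(1-\alpha)/\pi$ as $|\operatorname{Im}\theta|\to\infty$.*

*Proof.* If $\alpha=0$, take $\Psi=\theta/\pi$. Otherwise define, for $\operatorname{Re}z>0$,
$$P(z)=\frac{(\pi-\chi)z+\arctan(z\tan\chi)}\pi .$$
As $y$ increases from $0$ to $\cot\chi$, $P(iy)$ runs up the positive imaginary axis. For $y>\cot\chi$ it descends the line $\operatorname{Re}p=\frac12$ from infinity to a point $\frac12+iy_0$, and then returns. Thus $P$ is the Schwarz–Christoffel map of $\mathbb H$ onto $\mathbb H\setminus\mathcal R$. It maps $(0,1]$ onto itself.

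With $p=P(z)$ and $s=\sqrt{z^2-1}\in\mathbb H$, set
$$\Psi=\frac{(1-\alpha)\arctan s-\alpha\arctan(s\sin\chi)}{\pi}.$$
On the imaginary axis $\operatorname{Re}\arctan s$ equals $0$ for $|s|<1$ and $\pi/2$ for $|s|>1$. So $\psi$ is bounded and harmonic, with boundary values $0$ on $(0,1]$, $(1-\alpha)/2$ on the imaginary axis, and $\frac12-\alpha$ on $\mathcal R$. In particular it is positive.

Near $p=0$ we use $\arctan s=\arccos(1/z)$ and $p\sim P'(0)z$ to get the behavior in (b). At infinity to the right of $\mathcal R$ we have $s\to\infty$. To the left of $\mathcal R$, the function $\psi-\psi^*$ is bounded and harmonic in a half-strip and vanishes on its two sides, so it tends to zero. This proves (b).

Differentiation gives
$$\pi\frac{d\Psi}{ds}=\frac{1-\alpha+(1-\alpha-\alpha/\sin\chi)z^2\tan^2\chi}{z^2(1+z^2\tan^2\chi)},\qquad \pi P'(z)=\frac{\pi-\chi+\tan\chi+(\pi-\chi)z^2\tan^2\chi}{1+z^2\tan^2\chi}.$$
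Equation (1) says that the two numerators are proportional. Hence
$$\frac{d\Psi}{dp}=\frac{A}{zs},\qquad A=\frac{1-\alpha}{\pi-\chi+\tan\chi}.$$

On $\mathcal R$ we have $z=iy$ and $\partial\psi/\partial\operatorname{Re}p=-A/(|y|\sqrt{1+y^2})$. The right side of each ray corresponds to the larger value of $|y|$. This derivative therefore jumps upward, and $\psi$ is subharmonic across $\mathcal R$. It is subharmonic across $(0,1]$ because it attains its minimum there.

In the upper half-plane $\arg(zs)\in(0,\pi)$, so $\psi$ increases with $\operatorname{Im}p$. By symmetry, on $\operatorname{Re}p=\frac12$ it is at most its value on $\mathcal R$. This proves (a).

Oddness follows by Schwarz reflection. Finally,
$$\frac{d\Psi}{d\theta}=A\,\frac pz\sqrt{\frac{1-p^2}{1-z^2}} .$$
This is continuous and positive for $p\in[0,1]$. It equals $AP'(0)=(1-\alpha)/\pi$ at $p=0$, and $A\sqrt{P'(1)}=\kappa^{-1/2}$ at $p=1$. ∎

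**Proof of Lemma 1.** *Step 1: discretizing $\psi$.* The Green function of the strip is $G(\theta,\theta')=\log|\sin(\theta+\bar\theta')/\sin(\theta-\theta')|$. By the Riesz decomposition theorem [10],
$$\psi(\theta)=\frac{1-\alpha}{\pi}\operatorname{Re}\theta-\int G(\theta,\theta')\,\sigma(d\theta'),$$
where $\sigma\ge0$ is carried by $\mathcal R$ and is symmetric under conjugation.

First restrict $\sigma$ to a large symmetric compact set. This increases $\psi$, by an amount that tends to zero locally uniformly. Then approximate the restriction weakly by symmetric measures $\sum_j\sigma_j\delta_{\theta_j}$ on the same set, with finitely many atoms and rational weights.

The potentials converge locally uniformly off that set. Everywhere, the principle of descent [11] applies: under weak convergence on a fixed compact set, the lower limit of the potentials along a convergent sequence of points is at least the limiting potential. So for any small $\tau>0$ we obtain
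$$\psi_1=\frac{1-\alpha}\pi\operatorname{Re}\theta-\sum_j\sigma_jG(\theta,\theta_j)\ \le\ \frac{1-\alpha}{2}$$
with three properties:

- $\psi_1\le\frac12-\alpha+\tau$ on the compact part of $\operatorname{Re}p=\frac12$ where $|4p/(1+p)^2|\ge e^{-1/\tau}$.
- $\rho_1:=\partial\psi_1/\partial\operatorname{Re}\theta$ at $\theta=0$ is within $\tau$ of $\kappa^{-1/2}$.
- $\psi_1>0$ on a closed curve in the strip that surrounds the atoms. By the minimum principle it is then positive outside this curve.

*Step 2: the function $f$.* Take $n=(1-\eta/2)\log T+O(1)$ with every $n\sigma_j$ an integer, and put
$$E(\theta)=e^{n(1-\alpha)\theta/\pi}\prod_j\Big(\frac{\sin(\theta_j-\theta)}{\sin(\theta_j+\theta)}\Big)^{n\sigma_j}.$$
Then $|E|=e^{n\psi_1}$ and $E(-\theta)=1/E(\theta)$. Hence $(E+1/E)/2$ is a meromorphic function of $v$.

Consider the sector $|\arg v|\le\pi/2+\tau'$, in which we may take $0\le\operatorname{Re}\theta\le\pi/2+\tau'$. For small $\tau'$ the only poles there are the points $\cos\theta_j$, and $\psi_1\le(1-\alpha)/2+\tau$. Let $\Pi(v)$ be the sum of the principal parts at these poles.

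The function $\Pi$ is a Cauchy integral of $1/(2E)$ over the surrounding curve. It is therefore $O(e^{-cn})$ on and outside a slightly larger curve. By the maximum principle inside that curve, $|1/(2E)-\Pi|\le1$ throughout the sector for large $n$. Define
$$f(v)=\Big(\frac{4v}{(1+v)^2}\Big)^{\lceil\tau n\rceil}\Big(\frac{E+1/E}{2}-\Pi(v)\Big).$$

On $[1,\infty)$ we have $|E|=1$, and the first factor is at most one. At $v=1$ that factor equals one and has zero derivative. This gives property 1 and $f'(1)=-n^2\rho_1^2+o(1)$, so property 2 holds for small $\tau$.

In the complex $n^{-2}$-neighborhood of $[1,\infty)$ we have $|\operatorname{Re}\theta|\le C/n$, so $f$ is bounded there. Cauchy's estimates give property 3.

The quantity $4v/(1+v)^2=4p/(1+p)^2$ has modulus at most $3$ in the sector, and is $O(1/|p|)$. Consequently
$$|f|\le \frac{Ce^{n((1-\alpha)/2+3\tau)}}{1+|p|}\ \text{ in the sector},\qquad |f|\le \frac{Ce^{n(1/2-\alpha+3\tau)}}{|p|}\ \text{ on }\operatorname{Re}p=\tfrac12.\tag{8}$$

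*Step 3: the function $g$.* Put
$$h(y)=\frac1{2\pi i}\int_{\operatorname{Re}p=1/2}p^{-1/2}f(1/p)e^{py}\,dp,\qquad g(x)=\sqrt{\pi/2}\,|x|\,h(x^2/2).$$
Laplace inversion gives $\int g\,\mathcal N_v=f(v)$ for $v>0$.

The second bound in (8) gives $|h(y)|\le Ce^{n(1/2-\alpha+3\tau)}e^{y/2}$. Moving the contour to the boundary rays of the sector and using the first bound gives $|h(y)|\le Ce^{n((1-\alpha)/2+3\tau)}y^{-1/2}$. Property 4 follows when $\tau$ is small compared with $\eta(\frac12-\alpha)$. ∎

## C Proof of Theorem 2

Lemma 7 covers the off-diagonal entries. For the diagonal it suffices to obtain the error $(1+C\eta)r_i$, since $\eta$ is arbitrary. We condition on the trading pattern and on the first half of the data.

### C.1 Algorithm 1

For $0\le\gamma\le\Gamma_{ii}+\Delta$, equation (7) gives
$$H(\gamma):=\mathbb E f_B\Big(1+\frac{\Gamma_{ii}+S_i-\gamma}\beta\Big)=\int_0^\infty h_B(x)e^{-x}\,e^{\gamma x/\beta}F(x/\beta)\,dx .$$
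Here $e^{\gamma x/\beta}F(x/\beta)\le e^{\Delta x/\beta}$ and $\Delta=O(\log^{-2}T)$. So the range $x>\log T$ contributes $O(e^{\pi B/2}T^{-1/2})$.

For $x\le\log T$ the same quantity is at most $2$. Replacing it by its clipped estimate therefore changes it by at most
$$2\min\big(1,|\hat F/F-1|\big)\le Cx|\tilde c_*-c_*|+C\sum_{u=u_j^\pm}\Big|\frac{\hat\varphi}{\varphi}\big(\sqrt{2x/\beta}\,u\big)-1\Big| .$$
This bound does not depend on $\gamma$. By (3) and Lemma 7, each denominator has modulus at least $ce^{-x}$. Integrating in $x$, we obtain
$$\sup_{0\le\gamma\le\Gamma_{ii}+\Delta}|\hat H(\gamma)-H(\gamma)|=O_P(e^{\pi B/2}T^{-1/2}\log T)=o_P(T^{-\eta/4}).\tag{9}$$

If $\gamma\le\Gamma_{ii}$, then $H(\gamma)\le1$ by (6). Now let $t_0=2\operatorname{artanh}\sqrt\varepsilon$, so that $\cosh t_0-1=2\varepsilon/(1-\varepsilon)$. By (6) and the power series of $\cosh$,
$$H(\Gamma_{ii}+\Delta)\ge(1-\varepsilon)\cosh(\sqrt{1+\eta}\,t_0)-\varepsilon\ge1+2\eta\varepsilon.$$
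Since $\varepsilon=T^{-o(1)}$, (9) gives $\Gamma_{ii}\le\Gamma^+\le\Gamma_{ii}+\Delta$ with probability tending to one. The error is then at most $\Delta/2\le(1+C\eta)r_i$.

### C.2 Algorithm 2

Given the jump variances, the argument of $g$ is normal. Its mean is $O_P(T^{-1/2})$ and its variance is
$$1+d_u+\sum_lu_l^2S_{(l)}/\beta,\qquad d_u=u^{\top}(\Sigma-\tilde\Sigma)u/\beta=o_P(\varepsilon).$$
Since $g$ is even, the nonzero mean changes the expectation of $g$ by $O_P(T^{-1}\|g\|_\infty)=o_P(\varepsilon)$.

When no jump occurs, property 4 bounds the second moment of $g$ by $T^{1-2\alpha-2c+o(1)}$. To see this, use the second bound on $|x|\le\log T$ and the first bound elsewhere. The event that a jump occurs contributes $C\varepsilon T^{1-\alpha-2c}$, which is of the same order. Hence $\bar g(u)$ has standard deviation $o(\varepsilon)$.

Two or more jumps occur with probability $O(\varepsilon^2)$. Property 3 and Taylor's formula now give
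$$\bar g(u)=f(1)-B^2d_u-\sum_l\mathbb E\big[f(1)-f(1+u_l^2S_{(l)}/\beta)\big]+o_P(\varepsilon).$$
In $\hat H$ the terms with $l\ne k$ cancel, and those with $l=k$ telescope. Applying (4) to $\Sigma-\tilde\Sigma$ and using Lemma 7, we get
$$\hat H=-\frac{B^2}{\beta}(\Gamma_{ii}-\tilde\Gamma_{ii})-\mathbb E\big[f(1)-f(1+S_i/\beta)\big]+o_P(\varepsilon).$$
By property 1 the expectation lies between $-o(\varepsilon)$ and $(2+o(1))\varepsilon$. Thus $|\hat\Gamma_{ii}-\Gamma_{ii}|\le(1+o_P(1))\beta\varepsilon/B^2$. Property 2 and $\operatorname{artanh}^2\sqrt\varepsilon\sim\varepsilon$ complete the proof. ∎

## D Proof of Theorem 3

### D.1 A Least Favorable Pair

**Lemma 9.** *Let $\eta\in(0,1)$ and $\Delta=2(1-\eta)\kappa\operatorname{artanh}^2\sqrt\varepsilon/\log^2T$. For large $T$ there are admissible $S^0,S^1$ such that the total variation distance between $T$ independent draws from $\mathcal N(0,1+S^0)$ and $T$ independent draws from $\mathcal N(0,1+\Delta+S^1)$ tends to zero.*

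*Proof.* Put
$$n=(1+\eta/4)\log T,\qquad B=n\kappa^{-1/2},\qquad v_*=\cos\theta_*=\frac1{1+\Delta},\qquad t=B\theta_* .$$
Since $\theta_*^2\sim2\Delta$, we have $t^2\le4(1-\eta/2)\operatorname{artanh}^2\sqrt\varepsilon$ for large $T$. Hence $\tanh^2(t/2)\le(1-2\eta')\varepsilon$ for some fixed $\eta'>0$.

*Step 1: a quadrature formula.* The function $Q(v)=\sin\theta\,\sinh(n\Psi(\theta))$ is even in $\theta$. It is therefore analytic in $v$ for $1/v\in\mathbb H\setminus\mathcal R$. By Lemma 8 its zeros are the points $v_k=\cosh y_k$, $k\ge0$, where $n\Psi(iy_k)=ik\pi$. They are simple, with
$$Q'(v_0)=-2B,\qquad Q'(v_k)=(-1)^{k+1}n\Psi'(iy_k)\quad(k\ge1).$$

Fix a small $\tau>0$. By Lemma 8(b) there is a piecewise smooth Jordan curve in $(\mathbb H\setminus\mathcal R)\cup\{0\}$ that surrounds $(0,2]$ and on which $\psi\ge\psi^*-\tau$. We take it to enter and leave $p=0$ along straight segments close to the imaginary axis. Integrating over its image in the $v$-plane gives
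$$\mathcal E(x):=\frac1{2\pi i}\oint\frac{Q(v_*)\,\mathcal N_v(x)}{(v-v_*)Q(v)}\,dv=\mathcal N_{v_*}(x)-\sum_{k\ge0}(-1)^kc_k\,\mathcal N_{v_k}(x),\tag{10}$$
where $c_k=Q(v_*)/\big((v_k-v_*)|Q'(v_k)|\big)>0$.

To justify the residue theorem, close the contour along arcs $\operatorname{Im}\theta=y\to\infty$ with $n\Psi(iy)\in i\pi(\mathbb Z+\frac12)$. By Lemma 8(c), $|\sinh n\Psi|\ge\frac12$ on these arcs, so the integrand is $O(|v|^{-2})$.

Lemma 8(c) also gives $Q(v_*)\le C\varepsilon$, the bound $c_k\le Ct^2/k^2$ for $k\geq1$, and for fixed $k$
$$c_0\sim\frac{\sinh t}{t},\qquad c_k\sim\frac{2t\sinh t}{t^2+k^2\pi^2}\quad(k\geq1).$$
Recall that $\sum_{k\text{ odd}}(t^2+k^2\pi^2)^{-1}=\tanh(t/2)/(4t)$. Dominated convergence then yields
$$\sum_{k\text{ odd}}c_k\sim\sinh^2(t/2),\qquad\sum_{k\ge2\text{ even}}c_k\le(1+o(1))\sinh^2(t/2).\tag{11}$$

*Step 2: the mixing laws.* Let $\varpi$ be the law of $1+\xi^{-2}$ with $\xi$ standard normal. Then $\mathcal N_\varpi$ is a normal density convolved with a Cauchy density, so $\mathcal N_\varpi\ge c/(1+x^2)$. Define probability measures $\nu_0,\nu_1$ and constants $M_0,M_1$ by
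$$M_0\nu_0=\delta_{v_*}+\sum_{k\text{ odd}}c_k\delta_{v_k}+\eta'\varepsilon\varpi,\qquad M_1\nu_1=\sum_{k\geq0\text{ even}}c_k\delta_{v_k}+\eta'\varepsilon\varpi .$$
By (10),
$$M_0-M_1=\int\mathcal E,\qquad M_0(\mathcal N_{\nu_0}-\mathcal N_{\nu_1})=\mathcal E-\Big(\int\mathcal E\Big)\mathcal N_{\nu_1}.\tag{12}$$

*Step 3: the remainder.* Let $\|\cdot\|$ be the norm of $L^2(dx/\mathcal N_{\nu_1})$. For every $\rho\in[0,1]$,
$$\mathcal N_{\nu_1}\ge c\,\mathcal N_1^{\rho}\,\big(\varepsilon/(1+x^2)\big)^{1-\rho}.$$
On the contour take $\rho=(1-\tau)\min(1,2\operatorname{Re}p)$. There $p$ is bounded and $\operatorname{Re}p\ge c|p|$, so
$$\|\mathcal N_v\|^2\le C\varepsilon^{\rho-1}|p|\int(1+x^2)e^{-\tau x^2\operatorname{Re}p}dx\le C\varepsilon^{\rho-1}|v|^{1/2}.$$
On the contour we also have $|(v-v_*)Q(v)|\ge c|v|^2e^{n\psi}$, and
$$\varepsilon^{(1+\rho)/2}\le T^{\psi^*-1/2+\tau+o(1)},\qquad e^{-n\psi}\le T^{-\psi^*-\eta(1/2-\alpha)/4+2\tau}.$$
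Minkowski's inequality gives
$$\|\mathcal E\|\le T^{-1/2-\eta(1/2-\alpha)/4+3\tau+o(1)}\oint|v|^{-7/4}|dv|.$$
This is $o(T^{-1/2})$ for small $\tau$. Since $|\int\mathcal E|\le\|\mathcal E\|$, (12) shows that the chi-square divergence of $\mathcal N_{\nu_0}$ from $\mathcal N_{\nu_1}$ is $o(1/T)$. The total variation distance between the $T$-fold products therefore tends to zero.

Also $M_1\sim M_0$ and $M_0\ge(1+o(1))\cosh^2(t/2)$. By (11), each $\nu_j$ has mass at most $(1+o(1))(\tanh^2(t/2)+\eta'\varepsilon)\le\varepsilon$ away from its left endpoint. These endpoints are $v_*$ and $1$. Multiplying all variances by $1+\Delta$ proves the lemma. ∎

### D.2 Passing to Dependent Returns

Replacing one return at a time would lose a factor $T$ in total variation and spoil the constant. Instead we replace many well separated returns at once.

Let $\beta_i=(1-\eta/2)b_i^2$. Apply Lemma 9 with its parameter chosen so that $\beta_i\Delta=2(1-\eta)r_i$, and let $\mu_i^{0},\mu_i^1$ be the laws of $\beta_iS^0,\beta_iS^1$. Write $X(1)=V(1)-W(0)$, so that $Y(1)=U(1)$.

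In model $s$, each return of asset $i$ is $U_i(t)$ plus an independent term. This term has law $\mathcal N(0,\beta_iS^0)$ if $s_i=0$, and $\mathcal N(0,\beta_i(\Delta+S^1))$ if $s_i=1$.

Choose $m$ as in Lemma 6(b). We pass from one model to another in at most $Nm$ steps. Each step switches the law of these terms on a set $\mathcal A$, consisting of one asset and the times $t\ge2$ in one residue class modulo $m$.

By Lemma 6(b), $U$ has the law of $U'+\sqrt{\beta_i}\,\xi_{\mathcal A}$. Here $\xi_{\mathcal A}$ has independent standard normal coordinates on $\mathcal A$ and is independent of the Gaussian vector $U'$. The data are thus a function of at most $T$ rescaled draws from one of the two laws in Lemma 9, and of independent variables whose law the step does not change.

Each step therefore costs $o(1)$ in total variation, and there are boundedly many steps. Deleting unrecorded prices cannot increase the distance. ∎

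## E Proof of Theorem 5

Up to a shift, the increments multiplied by $\sqrt T$ are i.i.d. $\mathcal N(0,\gamma+S)$, where
$$\mathbb Ee^{-\lambda S}=\exp\Big(-\frac1T\int(1-e^{-T\lambda s})\Lambda(ds)\Big).$$

*Upper bound.* Use $\Gamma^+$ from Algorithm 1 with $\beta=2$, $B=(q-1)\log T/(2\pi)$, $\hat F(\lambda)=|\hat\varphi(\sqrt{2\lambda})|$ and threshold $1+T^{q/2-1}$. Here $\hat\varphi$ is computed from all rescaled increments. Put $\Delta=C_1T^{q/2-1}B^{q-2}$.

For trial values up to $\gamma+\Delta$, the clipped factor is in error by at most $2e^x|\hat\varphi-\varphi|$. As in (9), $\hat H-H$ is uniformly $O_P(e^{\pi B/2}T^{-1/2}\log T)=o_P(T^{q/2-1})$.

Again $H\le1$ up to $\gamma$. On $[1-B^{-2},\infty)$ the function $f_B$ is bounded and $|f_B'|\le CB^2$. Moreover,
$$\mathbb E\min(1,B^2S)\le2(1-\mathbb Ee^{-B^2S})\le4T^{q/2-1}B^q .$$
By (6), $H(\gamma+\Delta)\ge1+B^2\Delta/2-CT^{q/2-1}B^q$. For large $C_1$ it follows that $\gamma\le\Gamma^+\le\gamma+\Delta$ with probability tending to one.

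*Lower bound.* Take $B=4\log T$ and
$$Q(v)=\sin\theta\sinh B\theta,\qquad \phi(v)=\Big(\frac{4\sinh(B\theta/4)}{B\sin\theta}\Big)^2,\qquad s_k=\cosh(k\pi/B)-1 .$$
Then $\phi(1)=1$ and $0\le\phi(1+s_k)\le2/k^2$. Integrate
$$\frac{2B\,\phi(v)\,(\mathcal N_v-\mathcal N_1)}{(v-1)Q(v)}$$
over the curve $\operatorname{Re}\theta=\pi/4$, closing the contour as for (10). On this curve $\|\mathcal N_v\|_{L^1}\le C$ and $|B\phi/Q|\le Ce^{-\pi B/8}|v|^{-3}$. With $\lambda_k=2\phi(1+s_k)/s_k$, the residue theorem gives
$$\Big\|\partial_v\mathcal N_v\big|_{v=1}+\sum_{k\ge1}(-1)^k\lambda_k(\mathcal N_{1+s_k}-\mathcal N_1)\Big\|_{L^1}\le Ce^{-\pi B/8}=o(1/T).\tag{13}$$

Put $\Delta=c_1T^{q/2-1}B^{q-2}$. Let $S^0_y$ be the compound Poisson process with jumps $s_k$ at rates $\Delta\lambda_k$ for odd $k$. Let $S^1_y$ be an independent analog for even $k$, with added drift $\Delta$.

The $y$-derivative of the density of $\mathcal N(0,1+S^0_{1-y}+S^1_y)$ is $\Delta$ times the function in (13), convolved with a probability measure. So the densities at $y=0$ and $y=1$ are $o(1/T)$ apart in $L^1$, and the two samples of size $T$ are asymptotically indistinguishable.

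These samples come from processes with $\gamma=1$ and $\gamma=1+\Delta$. Their measures $\Lambda$ are $\sum T\Delta\lambda_k\delta_{s_k/T}$, summed over odd and even $k$ respectively. Since $s_k\ge\pi^2/(2B^2)$,
$$\int s^{q/2}\Lambda(ds)\le CT^{1-q/2}\Delta B^{2-q}=Cc_1 .$$
For small $c_1$ both processes belong to the class, and $\Delta$ has the order stated in the theorem. ∎
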